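# A Nearly Tight Trade-off between Size and Integer Variables in Exact Models of Non-Anticipativity on Composite Scenario Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a model of decision-dependent non-anticipativity must be if it may use only $p$ integer variables. The setting is the composite scenario tree of Apap and Grossmann, with a Cartesian scenario set, immediate resolution of uncertainty, and any number of investments per period. We assume at least three periods, a bounded number of realizations per endogenous source, and a fixed number (at least two) of bounded continuous decisions per stage. A model must be exact for every linear objective over the non-anticipative policies.

For every such tree with $S$ scenarios and every $p$, we give a formula for the minimum size, up to a factor $S^{o(1)}$ and a polynomial in the horizon. The upper bound is attained by a mixed-binary linear model. The lower bound holds even for semidefinite models with arbitrary auxiliary variables and general integer variables. For purely endogenous two-valued parameters and a horizon of length $S^{o(1)}$, the minimum size is $S^{2+o(1)}/(p+1)$ for $0\le p<S$. In this case, describing the convex hull is essentially as costly as listing all scenario pairs, and near-linear size requires $S^{1-o(1)}$ integer variables.

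**Keywords:** Multistage stochastic programming; endogenous uncertainty; exogenous uncertainty; non-anticipativity constraints; extended formulations; semidefinite programming.

## 1 Introduction

In many planning problems, some information arrives on its own and some must be acquired. A market price is revealed in every period, whereas the yield of a process is learned only after the process is built. A stochastic program for such a problem needs non-anticipativity constraints (NACs) that are switched on and off by the investment decisions. These constraints often make up most of the model.

Stochastic programs with decision-dependent observations go back to Jonsbråten et al. (1998). Goel and Grossmann (2006) wrote conditional NACs for pairs of scenarios and showed that most pairs are redundant when the scenario set is a Cartesian product. Colvin and Maravelias (2010) and Gupta and Grossmann (2011) found further reductions, and Boland et al. (2016) characterized minimum sufficient sets of pairs for general scenario sets. Apap and Grossmann (2017) combined endogenous and exogenous uncertainties in a composite scenario tree and obtained a minimum set of pairs for it. For $S$ scenarios, these reductions replace about $S^2$ pairs per period by $O(S\log S)$.

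The reduced models nevertheless remain difficult. Apap and Grossmann report an oilfield instance that retains a 50% optimality gap after eleven hours. Their Lagrangean method drops the conditional NACs altogether. For a related probing problem, Ma et al. (2024) replace the pairwise model by information relaxations and a special branching scheme. Counting pairs therefore leaves the main modeling question open. Could a different formulation be as small as the reduced model and also have a tight relaxation, or at least need far fewer integer variables?

The theory of extended formulations addresses questions of this kind (Yannakakis, 1991). Lee et al. (2015) proved superpolynomial lower bounds for semidefinite formulations, which were recently strengthened by Kothari and Lin (2026) and Pelleriti and Pokutta (2026a). These bounds lose at least a constant factor in the exponent, so they do not identify a polynomial growth rate. For linear formulations, Pelleriti and Pokutta (2026b) obtained a nearly tight polynomial bound for spanning trees.

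Lower bounds on the number of integer variables were proved by Hildebrand et al. (2017), Cevallos et al. (2018), and Schade et al. (2023). Their reductions lose a factor at least exponential in that number. Since our polytope has a formulation of polynomial size, such a loss is affordable only for about $\log S$ integer variables.

This paper answers the modeling question for composite trees under the assumptions stated in the abstract. We (1) construct a linear description of the convex hull of all non-anticipative policies; (2) construct a smaller model for each budget of integer variables; and (3) prove that no exact mixed-integer linear or semidefinite model is substantially smaller. To our knowledge, no superlinear polynomial lower bound for arbitrary formulations of these NACs was previously available.

Section 2 records two known tools. Section 3 gives the definitions and the main theorem. The models are presented in section 4 and the lower bound in section 5. Section 6 discusses special cases, and the proofs are collected in the Appendix.

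## 2 Background

We say that a set has a *semidefinite description of order $r$* if it is an affine image of a set defined by linear equations and one constraint $\mathcal A(z)\succeq0$. Here $\mathcal A$ is an affine map into the symmetric $r\times r$ matrices. A diagonal $\mathcal A$ represents $r$ linear inequalities. Adding equations or taking an affine image does not increase the order.

**Factorization theorem** (Gouveia et al., 2013; Braun et al., 2019). Let $Q$ have a semidefinite description of order $r$. There are positive semidefinite matrices of order $r+1$, namely $V_v$ for each $v\in Q$ and $L_f$ for each affine function $f$ that is nonnegative on $Q$, such that $f(v)=\operatorname{tr}(L_fV_v)$.

No constraint qualification is needed, since conic duality can be applied in the smallest face of the semidefinite cone containing the feasible matrices.

**Flatness theorem** (Kannan and Lovász, 1988). A nonempty compact convex subset of $\mathbb R^p$ that contains no integer point has width $O(p^2)$ with respect to some nonzero integer linear form.

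## 3 Definitions and Notation

### 3.1 Composite Trees and Policies

There are $T$ periods and $n\ge1$ sources of endogenous uncertainty. Source $i$ has a realization $\theta_i$ in a set $\Theta_i$ of size $M_i\ge2$. Several parameters belonging to one source are treated as one vector. The exogenous realization $\xi_t$ in period $t$ has $R_t\ge1$ possible values. The scenario set $\mathcal S$ consists of all combinations $s=(\theta_1,\dots,\theta_n,\xi_1,\dots,\xi_T)$. Let

$$S_N=\prod_iM_i,\qquad K_t=R_1\cdots R_t,\qquad U_t=S_NK_t,\qquad S=|\mathcal S|=U_T,$$

with $K_0=1$. Thus $U_t$ counts the scenarios when exogenous realizations after period $t$ are disregarded.

The binary variable $b^s_{i,t}$ indicates that the first investment in source $i$ occurs at the start of period $t$ in scenario $s$, so $\sum_tb^s_{i,t}\le1$. We say that the source is then *probed*. Its realization becomes known during that period. The sources probed in one period form a *batch*.

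For $t=0,\dots,T$, the vector $y^s_t\in[0,1]^q$ collects the other decisions made after period $t$. These include the recourse decisions of period $t$ and the here-and-now decisions of period $t+1$.

The *information set* $C_t(s)$ consists of the scenarios that agree with $s$ in $\xi_1,\dots,\xi_t$ and in every source probed in $s$ during periods $1,\dots,t$. A *policy* is a vector $(b,y)$ satisfying

$$y^{s'}_t=y^s_t\quad(0\le t\le T),\qquad b^{s'}_{i,t+1}=b^s_{i,t+1}\quad(0\le t<T)\qquad\forall\,i,\ s,\ s'\in C_t(s).\tag{1}$$

These are the NACs of Apap and Grossmann (2017) with immediate resolution and no initial equality periods. The information sets of a policy partition $\mathcal S$ at each time, and these partitions refine as time advances. A policy amounts to choosing a vector $y$ at each information set, together with a batch if $t<T$.

Let $P$ be the convex hull of the policies. It is a polytope, since the policies with any fixed $b$ form a polytope.

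### 3.2 Formulations

A *formulation* consists of linear equations, a constraint $\mathcal A(z)\succeq0$ of order $r$, integrality restrictions on some components of $z$, and an affine map $\pi$ such that

$$\operatorname{conv}\{\pi(z):z\text{ is feasible}\}=P.$$

This is the notion used by Cevallos et al. (2018), extended to semidefinite constraints. A formulation gives the correct optimal value for all scenario probabilities and all linear costs. It may have any number of continuous variables and equations, and its integer variables need not be bounded or related to $b$.

Its *size* is $r$ plus the number of integer variables. Let $\operatorname{size}_{\rm SDP}(p)$ be the minimum size of a formulation with at most $p$ integer variables. Define $\operatorname{size}_{\rm LP}(p)$ in the same way, with $\mathcal A$ diagonal.

### 3.3 The Trade-off

For $j\in\{1,2\}$ and $u>0$, define

$$\Gamma_j(u)=\max\Big\{\prod_{i\in J}\Big(1+\frac j{M_i}\Big):\ J\subseteq\{1,\dots,n\},\ \prod_{i\in J}M_i\le\max(u,1)\Big\},$$

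and let

$$\Psi(p)=U_T\,\Gamma_1\Big(\frac{U_{T-1}}{p+1}\Big)+U_{T-1}\,\Gamma_2\Big(\frac{U_{T-2}}{p+1}\Big).\tag{2}$$

**Theorem 1.** Fix $M\ge2$ and $q\ge2$. There is a constant $c=c(M,q)$ such that, for every composite tree with $2\le M_i\le M$, $T\ge3$ and $S\ge16$, and for every integer $p\ge0$,

$$\Psi(p)\,e^{-c(\ln\ln S)^3}\ \le\ \operatorname{size}_{\rm SDP}(p)\ \le\ \operatorname{size}_{\rm LP}(p)\ \le\ \Psi(p)\,(T\ln S)^c.$$

**Proof.** Combine Propositions 2 and 3 below. ■

No restriction is placed on the exogenous branching numbers $R_t$. From now on, implied constants may depend on $M$ and $q$. We will use $n\le\log_2S$ and

$$\Gamma_j(\kappa u)\le M\kappa\,\Gamma_j(u)\qquad(\kappa\ge1).\tag{3}$$

To see (3), delete sources from an optimal set for $\kappa u$ until it is feasible for $u$. The deleted $M_i$ have product at most $M\kappa$, and $1+j/M_i\le M_i$.

## 4 Models

### 4.1 Information-Set Model

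Let $\mathcal C_0=\{\mathcal S\}$. For $t\ge1$, let $\mathcal C_t$ contain every set obtained by fixing $\xi_1,\dots,\xi_t$ and the realizations of some subset of the sources. For $C\in\mathcal C_t$, let $J(C)$ be the sources that are not fixed. A batch $H\subseteq J(C)$ splits $C$ according to $\theta_H$ and $\xi_{t+1}$. Denote the resulting subfamily of $\mathcal C_{t+1}$ by $\operatorname{ch}(C,H)$.

The variable $\mu_{t,C}$ represents the probability that a randomized policy has $C$ as an information set at time $t$. The variable $\lambda_{t,C,H}$, defined for $t<T$, represents the probability that it also selects batch $H$ there.

**(IS)**

$$\mu_{0,\mathcal S}=1,\qquad \mu_{t,C}=\sum_{H\subseteq J(C)}\lambda_{t,C,H},\qquad \mu_{t+1,C'}=\sum_{(C,H):\,C'\in\operatorname{ch}(C,H)}\lambda_{t,C,H}\qquad(t<T)\tag{4}$$

$$\lambda\ge0,\qquad 0\le\eta_{t,C}\le\mu_{t,C}\mathbf 1,\qquad\eta_{t,C}\in\mathbb R^q\tag{5}$$

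$$y^s_t=\sum_{C\ni s}\eta_{t,C},\qquad b^s_{i,t+1}=\sum_{C\ni s}\ \sum_{H\ni i}\lambda_{t,C,H}\tag{6}$$

The construction follows the polyhedral treatment of dynamic programs by Martin et al. (1990). It can also be viewed as the sequence form of Koller et al. (1994), with histories that carry the same information merged.

**Proposition 1.** Model (IS) projects exactly onto $P$. It has

$$2^n+\sum_{t=1}^{T-1}K_t\prod_i(M_i+2)\quad\text{variables }\lambda\qquad\text{and}\qquad 1+\sum_{t=1}^TK_t\prod_i(M_i+1)\quad\text{variables }\mu.$$

If $b$ is declared binary, its projection is exactly the set of policies.

**Proof.** See Appendix section A.1.

With $b$ binary, (IS) can therefore replace the NACs in a planning model with arbitrary additional constraints. It gives the strongest convex relaxation of the NACs themselves.

The factor $M_i+2$ arises because a source is either known, with one of $M_i$ values, or in the current batch, or left unprobed. The members of a batch must all be chosen before any of their outcomes is seen. Our lower bound shows that no reformulation avoids the cost of this distinction.

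### 4.2 Hybrid Model

A policy has few large information sets. We can encode their batches with binary variables and use copies of (IS) only after the information sets have become small. Which copy serves which scenarios then depends on the binary variables. A switching network makes this assignment without further integer variables.

**Proposition 2.** If $M_i\le M$ for all $i$, then for every $p\ge0$ there is a linear formulation with at most $p$ integer variables, all binary, and at most $\Psi(p)(T\ln S)^{O(1)}$ variables and constraints, provided $T\ge3$.

**Proof.** See Appendix section A.2.

## 5 Lower-Bound Properties

### 5.1 Removing the Integer Variables

We first cover the relevant mixed-integer points by convex slices that are almost valid. The following property is a version of Theorem 10 of Cevallos et al. (2018).

**Property 1.** Let $Q$ and $Y$ be convex sets, and let $\pi$ be affine. Call a point *integral* if $p$ given affine forms take integer values at it. Suppose that $\pi$ maps every integral point of $Q$ into $Y$. For $0<\delta\le1$, any finite set of integral points of $Q$ can be covered by $((p+1)/\delta)^{O(p)}$ affine subspaces $\mathcal H$, each satisfying

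$$\pi(Q\cap\mathcal H)\subseteq(1+\delta)Y-\delta Y.$$

**Proof.** See Appendix section A.3.

Forming the union of these slices would cost a factor exponential in $p$. We instead keep a single slice and show that it retains almost all the difficulty. For this we need a combinatorial property, whose proof uses an average-degree argument similar to the thickness argument of Raz and McKenzie (1999).

**Property 2.** Consider an alphabet of $2N$ letters, $N$ of which are called *blank*. Let $\mathcal W$ contain at least a fraction $(7/8)^{B/2}$ of all words of length $B$. Then there is a set $\mathcal B$ of at least $B/16$ positions with the following property. For every $\beta\in\mathcal B$, at least $N/2$ nonblank letters occur at position $\beta$ in words of $\mathcal W$ that are blank throughout $\mathcal B\setminus\{\beta\}$.

**Proof.** See Appendix section A.4.

### 5.2 Weakly Correlated Vectors

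A finite family $\mathcal V$ of unit vectors is *$k$-separated* if

$$\sum_{v'\in\mathcal V}|\langle v,v'\rangle|^k\le3\qquad\forall\,v\in\mathcal V.\tag{7}$$

**Property 3.** There is an absolute constant $c_1$ for which the following holds. Let $1\le k\le\ell$ be integers with $\ell\ge c_1$, and let $\mathcal V$ be $k$-separated with $|\mathcal V|\le e^\ell$. Suppose that $Q\subseteq2\operatorname{conv}(\pm\mathcal V)$ contains $N\ge1$ members of $\mathcal V$ and has a semidefinite description of order $r$. Then

$$r+1\ge N\ell^{-c_1k^2}.$$

**Proof.** See Appendix section A.5.

The proof adapts the strategy of Lee et al. (2015), in which a signed density that is nonnegative on low-degree squares is tested against a semidefinite factorization. Our density reproduces the moments of a planted outlier, as in the pseudo-calibration of Barak et al. (2019). Condition (7) lets us keep the full factor $N$.

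### 5.3 Block Systems

We now look for separated families inside $P$. Fix $k=2\lceil\log_2((M+1)n)\rceil$.

A *block system* with parameters $(B,N)$ consists of a face $\mathcal F$ of $P$, an affine map $\varpi$ with values $(x_\beta,w_\beta)_{\beta=1}^B$, and families $\mathcal V_1,\dots,\mathcal V_B$ of $N$ unit vectors each. The $w_\beta$ are scalars. The vector $x_\beta$ and the family $\mathcal V_\beta$ lie in the $\beta$-th of $B$ mutually orthogonal spaces. We require $BN\le S^2$ and the following conditions.

- **(B1)** The union $\mathcal V$ of the families is $k$-separated.
- **(B2)** The image $\varpi(\mathcal F)$ is contained in the convex set $Y$ of points of the form
$$x_\beta=\sum_{v\in\mathcal V_\beta}a_vv,\qquad w_\beta=\sum_{v\in\mathcal V_\beta}a_v,\qquad a\ge0,\qquad\sum_{v\in\mathcal V}a_v\le S.$$
- **(B3)** If each $(x_\beta,w_\beta)$ is prescribed to be either $(0,0)$ or $(v,1)$ with $v\in\mathcal V_\beta$, then some 0/1 policy in $\mathcal F$ has this image.

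**Property 4.** There is a constant $c_2\ge1$ such that, for all sufficiently large $S$, the following holds. If $P$ has a block system with parameters $(B,N)$, then every formulation with at most $B/(c_2\ln S)$ integer variables satisfies

$$r+1\ge BN\,e^{-O((\ln\ln S)^3)}.$$

**Proof.** See Appendix section A.6.

**Property 5.** Under the assumptions of Theorem 1, let $n_0=\lceil\log_2(n^2M^2+1)\rceil$.

(a) There is a block system with $B=S$ and $N=1$.

(b) For $j\in\{1,2\}$ and any set $J^*$ of more than $n_0+1$ sources, there is a block system with

$$B=\frac{U_{T-j}}{\prod_{i\in J^*}M_i},\qquad BN\ge n^{-O(1)}\,U_{T+1-j}\prod_{i\in J^*}\Big(1+\frac j{M_i}\Big).$$

**Proof.** See Appendix section A.7.

The main case is $j=2$. We construct a face on which the final decisions record the whole of the last batch, as a product of signs. Each source then contributes $M_i+2$ distinct vectors, one for each of its states in (IS). Only valid inequalities of $P$ are used, so the construction needs no budget or process constraints.

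### 5.4 The Lower Bound

**Proposition 3.** Under the assumptions of Theorem 1, $\operatorname{size}_{\rm SDP}(p)\ge\Psi(p)e^{-O((\ln\ln S)^3)}$.

**Proof.** See Appendix section A.8.

## 6 Examples

### 6.1 Sources with Equally Many Realizations

Suppose that all $M_i$ equal a fixed $M$, and that $T\ge3$ and $R_{T-1}R_T$ are both $S^{o(1)}$. Put $\gamma=\log_M(1+2/M)$. For $u\ge1$, the value $\Gamma_2(u)$ is within a factor of two of $\min\{S_N,u\}^\gamma$. Theorem 1 and (3) show that, for $0\le p<S$, the minimum linear and semidefinite sizes are both

$$S^{1+o(1)}\min\Big\{S_N,\frac S{p+1}\Big\}^{\gamma}.\tag{8}$$

Table 1 evaluates (8) for purely endogenous uncertainty.

**Table 1.** Minimum size when $S=S_N$, omitting factors $S^{o(1)}$. Exponents are rounded.

| Realizations per source | $p=0$ | $p\approx\sqrt S$ | $p\approx S$ |
|---|---|---|---|
| 2 | $S^2$ | $S^{1.5}$ | $S$ |
| 3 | $S^{1.465}$ | $S^{1.232}$ | $S$ |
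| 4 | $S^{1.292}$ | $S^{1.146}$ | $S$ |

The reduced model of Apap and Grossmann corresponds to the last column. Whenever $S_N\ge S^\varepsilon$ for a fixed $\varepsilon>0$, (8) shows that its size is optimal and that any formulation of comparable size needs comparably many integer variables, up to factors $S^{o(1)}$.

For $M=2$, the convex hull has size $S^{1+o(1)}S_N$. This is essentially the number of pairs of scenarios with the same exogenous realizations. In the purely endogenous case, no fixed collection of $S^{2-\varepsilon}$ additional cuts can make the reduced model tight for all objectives when $S$ is large, even with auxiliary variables.

Formula (8) also shows how the two kinds of uncertainty interact. Integer variables give no polynomial saving until they outnumber the $S/S_N$ exogenous scenarios.

### 6.2 Few Sources

With few sources, the convex hull is inexpensive. The larger process network of Apap and Grossmann has two three-valued sources, eight periods and two exogenous outcomes per period, giving 2,304 scenarios. For this tree, (IS) has 6,354 variables $\lambda$ and 8,161 variables $\mu$. These are counts only; we have not tested the model computationally. Our lower bounds are asymptotic and are not informative at this scale.

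## 7 Conclusions

For composite trees satisfying the assumptions of Theorem 1, we have determined the minimum size of an exact model of non-anticipativity for every budget of integer variables, up to a factor $S^{o(1)}$ and a polynomial in $T$. The reduced pairwise model and the information-set model lie at the two ends of this trade-off. Semidefinite constraints and general integer variables do not improve it.

The theorem concerns formulations that are fixed before the objective is known and are exact for every objective. It does not bound the running time of arbitrary algorithms, and it does not exclude savings from the side constraints of a particular application. The size needed when a fixed optimality tolerance is allowed remains open.

## A Appendix

### A.1 Proof of Proposition 1

Given a policy, let $\mu$ and $\lambda$ indicate its information sets and batches. Let $\eta_{t,C}$ be its decision on $C$ if $\mu_{t,C}=1$, and zero otherwise. This satisfies (4)–(6), so the projection contains $P$.

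Conversely, take a solution of (IS) and construct a random policy forward in time. At each information set $C$ that arises, use the decision $\eta_{t,C}/\mu_{t,C}$ and choose batch $H$ with probability $\lambda_{t,C,H}/\mu_{t,C}$.

By induction, $C$ arises at time $t$ with probability $\mu_{t,C}$. Indeed, the different pairs $(C,H)$ that can generate a given $C'$ describe disjoint events, so their probabilities add as in (4). In particular, sets with $\mu_{t,C}=0$ never arise. By (6), the expected policy is $(b,y)$, which therefore lies in $P$.

The counts follow by listing the states of each source. Finally, if a point of $P$ has binary $b$, every policy in a convex decomposition of it has that same $b$. For fixed $b$, the constraints (1) are linear, so the point is itself a policy. ■

### A.2 Proof of Proposition 2

Put $h=\min\{\lfloor p/(nT)\rfloor+1,S\}$. Call an information set *large* if its time is less than $T$ and it contains more than $S/h$ scenarios. A policy has at most $h-1$ large sets at each time. A *frontier set* is an information set that is not large, but all of whose predecessors are large. The frontier sets partition $\mathcal S$.

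**Slots.** For each $t<T$, introduce $h-1$ slots, each containing $n$ binary variables and a vector in $[0,1]^q$. This uses at most $p$ binary variables. Order the large sets at time $t$ lexicographically. The $a$-th set takes its decision $y_t$ from the $a$-th slot, and probes those unprobed sources whose bits in that slot equal one. Every setting of the bits defines valid batches for all large sets, and every valid choice of these batches can be obtained.

**Copies.** Consider a frontier set $C$ at time $t$, with $J=J(C)$. Its *type* consists of $t$ and the multiset $\{M_i:i\in J\}$. There are at most $(T+1)(n+1)^M$ types. Up to relabeling, the type determines the composite tree that remains on $C$, and

$$|C|=(K_T/K_t)\prod_{i\in J}M_i.$$

For each type with $t=T$ or $|C|\le S/h$, introduce $\lfloor S/|C|\rfloor$ copies of (IS) for the remaining tree. This is enough because frontier sets are disjoint. Proposition 1 also applies when no sources or no periods remain.

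The copies of one type have $O(nTS)$ output variables (6). By Proposition 1, the number of their other variables and constraints is at most

$$O(T)\Big[U_T\prod_{i\in J}\Big(1+\frac1{M_i}\Big)+U_{T-1}\prod_{i\in J}\Big(1+\frac2{M_i}\Big)\Big].$$

The second term is needed only for $t\le T-2$. For $t=T$, the count is just $O(S)$. For $t<T$, we have $\prod_{i\in J}M_i\le U_t/h$. Since $h=S$ or $h\ge(p+1)/(nT)$, inequality (3) bounds the total over all types by $\Psi(p)(T\ln S)^{O(1)}$.

**Connections.** Assign the $a$-th frontier set of each type to the $a$-th copy of that type. Match its unprobed sources to those of the copy in increasing order of $(M_i,i)$. We enforce this assignment with the standard linear encoding of circuits (see Yannakakis, 1991, and Goemans, 2015, for sorting networks in formulations).

A switch with control $\chi\in\{0,1\}$, inputs $u_0,u_1\in[0,1]$ and output $u=u_\chi$ is described by

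$$|u-u_0|\le\chi,\qquad|u-u_1|\le1-\chi.$$

Boolean gates are special cases. Consider an acyclic network whose controls are computed by Boolean gates from the slot bits. All its controls are then forced to be binary, so the network needs no further integrality restrictions.

The network of Batcher (1968) sorts $m$ records by binary keys using $O(m\log^2m)$ comparisons. Continuous entries can be carried along by switches. Prefix sums, and copying each marked record forward to the next mark, take $O(m\log m)$ record operations by repeated doubling. Within the same bounds we can therefore rank distinct keys. We can also perform simultaneous table lookups: sort table entries and requests together by key, copy each entry to the requests following it, and sort back.

Keep one record for each scenario. At each time, a record that has not reached its frontier set computes the name of its information set and tests whether that set is large. The large sets are ranked, and their records look up the corresponding slots. At the end, the frontier sets are ranked within each type. Each record looks up its remaining decisions in the assigned copy and restores the original source labels.

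The tables contain $S(T\ln S)^{O(1)}$ entries. Each record has length $(T\ln S)^{O(1)}$, and each computation within a record uses polynomially many gates in that length. The entire network thus has size $S(T\ln S)^{O(1)}$, and $S\le\Psi(p)$.

For fixed slot bits, the output consists of arbitrary decisions $y$ on the large sets and an arbitrary point of the policy polytope on each frontier set. This product is the convex hull of the policies having the prescribed batches on their large sets. The projection of the model is consequently contained in $P$ and contains every policy. ■

### A.3 Proof of Property 1

Let $W$ be the finite set, which we may assume is nonempty, and put $Y_\delta=(1+\delta)Y-\delta Y$. If $\pi(Q)\subseteq Y_\delta$, the whole space is a suitable subspace. This covers $p=0$, since $Y\subseteq Y_\delta$.

Otherwise, choose $z_0\in Q$ with $\pi(z_0)\notin Y_\delta$, and consider

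$$K=\frac{z_0+\delta\operatorname{conv}W}{1+\delta}\subseteq Q.$$

If a point $z=(z_0+\delta z')/(1+\delta)$ of $K$ were integral, then $\pi(z_0)=(1+\delta)\pi(z)-\delta\pi(z')$ would lie in $Y_\delta$. Hence $K$ has no integral point.

Apply the flatness theorem to the image of $K$ under the $p$ forms. Some primitive integer combination of the forms has width $O(p^2)$ on $K$, and hence takes $O(p^2/\delta)$ values on $W$. Complete its coefficient vector to a unimodular matrix. On each of the corresponding level sets, integrality is then expressed by $p-1$ forms. Induction on $p$ gives the bound. ■

### A.4 Proof of Property 2

Put $a=2N$. For a set $Z$ of positions, let $\mathcal W_Z$ be the set of restrictions of the words to $Z$. Choose $Z$ to maximize $|\mathcal W_Z|/(7a/8)^{|Z|}$. This ratio is at most $(8/7)^{|Z|}$. For the set of all positions it is at least $(8/7)^{B/2}$. Thus $|Z|\ge B/2$.

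Fix $\beta\in Z$. Partition $\mathcal W_Z$ into *lines* of words that agree outside $\beta$. Maximality gives

$$|\mathcal W_Z|\ge(7a/8)\,|\mathcal W_{Z\setminus\{\beta\}}|,$$

so the average line has at least $7a/8$ words. Since no line has more than $a$ words, at least half the lines have at least $3a/4$. Call these lines *rich*. A rich line has at least $a/4$ blank and at least $a/4$ nonblank letters at $\beta$.

At least one eighth of the words in $\mathcal W_Z$ are therefore blank at $\beta$ and on a rich line in direction $\beta$. By averaging, some word has this property at every position of a set $\mathcal B$ of size at least $|Z|/8\ge B/16$. For each $\beta\in\mathcal B$, its rich line supplies the required $a/4=N/2$ nonblank letters, while all other positions in $\mathcal B$ remain blank. ■

### A.5 Proof of Property 3

We may assume $r+1\le N$. Let $g$ be a standard Gaussian vector and write $g_v=\langle g,v\rangle$. For a matrix- or tensor-valued function $G$ of $g$, let $|G|$ be its Frobenius norm and let $\|G\|^2=\mathbb E|G|^2$.

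**Step 1: A signed density.** Let $Z$ be a standard normal variable. We construct a real function $\varphi(x)=\sum_{a=-k}^kf_ae^{\mathrm iax/k}$ such that

$$\mathbb E[\varphi(Z)h(Z)]=h(2\ell)\quad\text{for every polynomial }h\text{ of degree at most }2k.\tag{9}$$

The Hermite polynomials satisfy $\mathbb E[e^{\mathrm i\omega Z}\mathrm{He}_d(Z)]=e^{-\omega^2/2}(\mathrm i\omega)^d$. Thus (9) is a Vandermonde system with nodes $a/k$ and unknowns $f_ae^{-a^2/(2k^2)}$.

The coefficients of each Lagrange polynomial for these nodes have absolute sum at most $(2k)^{2k}$. For $d\le2k$, the right-hand sides have modulus

$$|\mathrm{He}_d(2\ell)|=|\mathbb E(2\ell+\mathrm iZ)^d|\le(4\ell)^{2k}.$$

Solving the system and taking the real part of $\varphi$ gives

$$1\le\sup|\varphi|\le\Phi:=\sum_a|f_a|\le\ell^{O(k)}.$$

**Step 2: A matrix with a negative eigenvalue.** Call $g$ *good* if $|g_v|\le\ell/2$ for all $v\in\mathcal V$. The probability that $g$ is not good is at most $2e^{\ell-\ell^2/8}$. Since $k\le\ell$ and $\ell\ge c_1$, this is at most $(8\Phi)^{-2}$ when $c_1$ is large enough.

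For good $g$, the function $\ell-\langle g,\cdot\rangle$ is nonnegative on $Q$. For the $N$ given vectors in $Q$, the factorization theorem yields

$$\ell-g_v=\operatorname{tr}(L_gV_v),\qquad L_g,V_v\succeq0.$$

Restrict to the range of $\sum_vV_v$ and change basis so that $N^{-1}\sum_vV_v$ is the identity matrix $I$, of some order $\rho\le r+1$. Then $\operatorname{tr}L_g\le3\ell/2$.

At least half of the $N$ vectors satisfy $\operatorname{tr}V_v\le2\rho$. Let $\mathcal V'$ be the set of these vectors. For every $g$, define

$$F(g)=\frac1N\sum_{v\in\mathcal V'}\varphi(g_v)V_v,\qquad X(g)=\frac1N\sum_{v\in\mathcal V'}\varphi(g_v)(\ell-g_v).$$

We have $-\Phi I\preceq F\preceq\Phi I$. By (9), $\mathbb EX\le-\ell/2$. By Cauchy–Schwarz, the vectors $g$ that are not good contribute at most $2\ell\Phi/(8\Phi)=\ell/4$ in absolute value. Hence $\mathbb E[X\mathbf 1_{\rm good}]\le-\ell/4$.

For good $g$, we have $|X|\le3\ell\Phi/2$. It follows that, with probability at least $1/(12\Phi)$, the vector $g$ is good and $X\le-\ell/8$. In that event $X=\operatorname{tr}(L_gF)$, so

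$$\Pr[\lambda_{\min}(F)\le-1/12]\ge\frac1{12\Phi}.\tag{10}$$

**Step 3: Amplification.** Define

$$m=\lceil13\Phi\ln(1152\Phi^2\rho)\rceil,\qquad G=(I-F/\Phi)^m.$$

Then $\ln(1+\rho)\le m\le\ell^{O(k)}$. The ratio of $1+1/(12\Phi)$ to $1+1/(24\Phi)$ is at least $e^{1/(26\Phi)}$. By (10),

$$\|G\|^2\ge\frac1{12\Phi}\Big(1+\frac1{12\Phi}\Big)^{2m}\ge96\,\Phi\rho\Big(1+\frac1{24\Phi}\Big)^{2m}\ge1.$$

Separating the eigenvalues of $F$ at $-1/24$ now gives

$$\mathbb E\operatorname{tr}(FG^2)\le-\frac{\|G\|^2}{24}+2\Phi\rho\Big(1+\frac1{24\Phi}\Big)^{2m}\le-\frac{\|G\|^2}{48}.\tag{11}$$

**Step 4: Smoothness of $G$.** Expanding the power expresses $G$ as a sum of matrix multiples of functions $e^{\mathrm i\langle\omega,g\rangle}$ with $|\omega|\le m$. The Frobenius norms of the coefficients sum to at most $\sqrt\rho\,(1+\rho)^m\le e^{2m^2}$.

The component of $e^{\mathrm i\langle\omega,g\rangle}$ of total Hermite degree $d$ has squared norm $e^{-|\omega|^2}|\omega|^{2d}/d!$. For $d>60m^2$, the corresponding component of $G$ therefore satisfies

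$$\|G_d\|^2\le e^{4m^2}(em^2/d)^d\le e^{4m^2-3d}.$$

Using $d^k\le k!\,e^d$ and $\|G\|\ge1$, we obtain

$$\|\nabla^kG\|^2=\sum_{d\ge k}\frac{d!}{(d-k)!}\|G_d\|^2\le(60m^2)^k\|G\|^2+k!\le\Lambda\|G\|^2,\qquad\Lambda=\ell^{O(k^2)}.$$

For a fixed $v$, expand $G$ in Hermite polynomials of $g_v$, with coefficients depending on the component of $g$ orthogonal to $v$. Write $G=G_v^-+G_v^+$, where $G_v^-$ contains the degrees below $k$. Then $\|G_v^+\|\le\|\partial_v^kG\|$.

By (7), the Gram matrix of the tensors $v^{\otimes k}$ has operator norm at most 3. Since $\partial_v^kG$ is the contraction of $\nabla^kG$ with $v^{\otimes k}$,

$$\sum_{v\in\mathcal V'}\|G_v^+\|^2\le3\|\nabla^kG\|^2\le3\Lambda\|G\|^2.\tag{12}$$

**Step 5: Conclusion.** Conditionally on the component of $g$ orthogonal to $v$, the quantity $|G_v^-V_v^{1/2}|^2$ is a nonnegative polynomial in $g_v$ of degree less than $2k$. By (9), its expectation against $\varphi(g_v)$ is nonnegative.

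The two parts of $GV_v^{1/2}$ are orthogonal, so each has norm at most $\|GV_v^{1/2}\|$. Expanding the square gives

$$\mathbb E\big[\varphi(g_v)|GV_v^{1/2}|^2\big]\ge-3\Phi\,\|GV_v^{1/2}\|\,\|G_v^+V_v^{1/2}\|.$$

Sum over $\mathcal V'$, divide by $N$, and apply Cauchy–Schwarz. We have $N^{-1}\sum_{v\in\mathcal V'}\|GV_v^{1/2}\|^2\le\|G\|^2$ and $V_v\preceq2\rho I$. Together with (12), this yields

$$\mathbb E\operatorname{tr}(FG^2)\ge-3\Phi\sqrt{6\rho\Lambda/N}\ \|G\|^2.$$

Comparison with (11) shows that $\rho\ge N/(6\cdot144^2\,\Phi^2\Lambda)=N\ell^{-O(k^2)}$. ■

### A.6 Proof of Property 4

Consider a formulation with $p\le B/(c_2\ln S)$ integer variables. Let $Q$ be its continuous relaxation, with the equations $\pi(z)\in\operatorname{aff}\mathcal F$ added. The map $\varpi\circ\pi$ sends the integral points of $Q$ into $Y$.

At position $\beta$, identify the $N$ nonblank letters with the pairs $(v,1)$, $v\in\mathcal V_\beta$. Let every blank letter stand for $(0,0)$. By (B3), each word is represented by a 0/1 policy in $\mathcal F$. This policy is a vertex of $P$, so it has an integral preimage in $Q$. Choose one preimage for each word.

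Apply Property 1 with $\delta=1/(2S)$. Since $p\le B\le S^2$, the number of subspaces is $S^{O(p)}$. For large enough $c_2$, this is at most $(8/7)^{B/2}$. Some subspace $\mathcal H$ therefore contains the preimages of at least a fraction $(7/8)^{B/2}$ of the words. Let $\mathcal B$ be given by Property 2, and define

$$Q'=\Big\{(x_\beta)_{\beta\in\mathcal B}:\ (x,w)\in\varpi(\pi(Q\cap\mathcal H)),\ \sum_{\beta\in\mathcal B}w_\beta=1\Big\}.$$

This set has a semidefinite description of order $r$ and contains at least $BN/32$ members of $\mathcal V$.

Every point of $Q'$ has the form $(1+\delta)\sum a'_vv-\delta\sum a''_vv$. The sums run over the blocks in $\mathcal B$, and

$$a',a''\ge0,\qquad\sum a''_v\le S,\qquad(1+\delta)\sum a'_v-\delta\sum a''_v=1.$$

The absolute values of its coefficients sum to at most $1+2\delta S=2$. Hence $Q'\subseteq2\operatorname{conv}(\pm\mathcal V)$. Apply Property 3 with $\ell=\lceil2\ln S\rceil$ and $k=O(\ln\ln S)$. ■

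### A.7 Proof of Property 5

A face of $P$ is the convex hull of the policies it contains. We can therefore construct a face in stages, each time imposing equality in an inequality that is valid for the remaining policies. It also suffices to check (B2) for policies.

For part (a), probe every source in period 1. Let each scenario be a block with one coordinate vector, and set $x_s=w_s=y^s_{T,1}$. The final information sets are single scenarios, so (B1)–(B3) hold.

For part (b), put $t=T+1-j\ge2$. If $j=1$, let $J=J^*$. If $j=2$, partition $J^*$ into a set $E$ of $n_0$ sources, one source $\alpha$, and the remainder $J$.

**Step 1: The vectors.** For each source, choose $\sigma_i:\Theta_i\to\{-1,1\}$ whose values sum to 0 or 1. Both signs occur. Our vectors have coordinates indexed by $(\theta_J,\xi_t)$.

For $I\subseteq J$, a *cell* is obtained by fixing $\theta_I$ and $\xi_t$. It has $D(I)=\prod_{i\in J\setminus I}M_i$ coordinates.

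- For $j=1$, associate with each cell its indicator vector divided by $\sqrt{D(I)}$.
- For $j=2$, associate with each cell and each $H\subseteq J\setminus I$ the vector equal to $D(I)^{-1/2}\prod_{i\in I\cup H}\sigma_i(\theta_i)$ on the cell and zero elsewhere.

There are $R_t\prod_{i\in J}(M_i+j)$ such unit vectors. Those with different $\xi_t$ are orthogonal. For fixed $\xi_t$, each is, up to sign, a tensor product over $i\in J$. Its $i$-th factor is a coordinate vector, the vector $\mathbf 1/\sqrt{M_i}$, or the vector $\sigma_i/\sqrt{M_i}$. Distinct factors have inner product at most $1/\sqrt2$ in absolute value. Every sum in (7) is therefore at most

$$\big(1+(M+1)2^{-k/2}\big)^n\le(1+1/n)^n<3.$$

Classify the vectors by $D(I)$ and, when $j=2$, also by $|J\setminus(I\cup H)|$. There are at most $(n+1)^{M+1}$ classes. Keep a largest class, with parameters $D$ and, when $j=2$, $\nu_0$. Let $N$ be its cardinality. Since $|J^*\setminus J|=O(\log n)$,

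$$N\ge n^{-O(1)}R_t\prod_{i\in J^*}(M_i+j).\tag{13}$$

**Step 2: The blocks.** Fix components of $b$ at their bounds so that every source outside $J^*$ is probed in period 1 and no source in $J^*$ is probed before period $t$. If $j=2$, also require that the sources in $E$ are probed in period $T$ and that $\alpha$ is not probed before period $T$.

The information sets at time $t-1$ are now fixed. These are the blocks, and their number is $B=U_{t-1}/\prod_{i\in J^*}M_i$. Give each block its own orthogonal copy of the class from Step 1. This establishes (B1), and (13) gives the required bound on $BN$. Also $BN\le S\,2^n\le S^2$.

**Step 3: Fixing the cell size.** Within block $\beta$, the set $I_\beta\subseteq J$ probed in period $t$ is the same in all scenarios. Choose a scenario $s_\beta$ in the block, and let $\Omega_\beta$ contain the scenarios that agree with it outside $\theta_J$. Impose $y^{s_\beta}_{t,1}=1$. Non-anticipativity and the inequality $x\ge1+\ln x$ give

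$$\sum_{s\in\Omega_\beta}y^s_{t,1}\ \ge\ D(I_\beta)\ \ge\ D\Big(1-\ln D+\sum_{i\in J}(1-b^{s_\beta}_{i,t})\ln M_i\Big).$$

The two outer expressions are affine. Imposing their equality forces $D(I_\beta)=D$. Conversely, every $I_\beta$ with $D(I_\beta)=D$ attains equality if, within the block, $y_{t,1}$ is the indicator of $C_t(s_\beta)$.

If $j=1$, this completes the face. Set

$$x_\beta=D^{-1/2}(y^s_{T,2})_{s\in\beta},\qquad w_\beta=D^{-1}\sum_{s\in\beta}y^s_{T,2}.$$

The decision $y_{T,2}$ takes an arbitrary common value in $[0,1]$ on each cell of $I_\beta$. This gives (B2). Taking it to be zero, or the indicator of one cell, gives (B3).

For the rest of the proof, let $j=2$ and abbreviate $y^s_{T,2}$ to $y^s$.

**Step 4: Fixing the number of unprobed sources.** Identify $\Theta_i$ with the integers modulo $M_i$. The vector $\theta_E$ has at least $n^2M^2+1$ values. Reserve one value $\varepsilon_0$. Assign distinct other values $\varepsilon(i,i',a,a')$ to all tuples with $i<i'$ in $J$, $a\in\Theta_i$ and $a'\in\Theta_{i'}$.

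Write $s[\varepsilon]$ for $s$ with $\theta_E$ replaced by $\varepsilon$. Since $E$ is probed only in the last period, $b^{s[\varepsilon]}=b^s$. Impose

$$y^s=1\quad\text{whenever }\theta_E=\varepsilon(i,i',\theta_i,\theta_{i'})\text{ for some }i<i'.\tag{14}$$

Let $\nu(s)$ be the number of sources in $J$ that are never probed in $s$. This is affine in $b^s$. Suppose that both $i$ and $i'$ are unprobed. Then $s[\varepsilon(i,i',\theta_i+1,\theta_{i'}+1)]$ cannot be distinguished from the scenario obtained by increasing $\theta_i$ and $\theta_{i'}$ by one. The latter is covered by (14). Hence, for every $s$,

$$\sum_{i<i'}y^{s[\varepsilon(i,i',\theta_i+1,\theta_{i'}+1)]}\ \ge\ \binom{\nu(s)}2\ \ge\ \binom{\nu(s)}2-\frac{(\nu(s)-\nu_0)^2}2.\tag{15}$$

The quadratic terms in the last expression cancel, so it is affine. Imposing equality of the outer expressions forces $\nu(s)=\nu_0$ in every scenario.

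Conversely, suppose that $\nu(s)=\nu_0$ everywhere. On the scenarios with $\theta_E=\varepsilon(i,i',a,a')$, set $y=1$ if every probed source among $i,i'$ has its listed value, and set $y=0$ otherwise. This rule uses only observed information. It satisfies (14) and attains equality in (15).

**Step 5: Recording the last batch.** Choose $\psi_i:\Theta_i\to\mathbb R\setminus\{0\}$ with the signs of $\sigma_i$, with mean zero and mean absolute value one. Write $\psi_i$ and $\sigma_i$ for the values at $\theta_i$. We claim that, on the current face,

$$\sum_{s:\,\theta_E=\varepsilon_0}(2y^s-1)\,\psi_\alpha\sum_{\substack{W'\subseteq J\\|W'|=|J|-\nu_0}}\ \prod_{i\in W'}\psi_i\ \le\ \sum_{s:\,\theta_E=\varepsilon_0}b^s_{\alpha,T}\,|\psi_\alpha|\prod_{i\in J}|\psi_i|.\tag{16}$$

The range of summation is a union of final information sets. Consider one such set $C$, and let $W\subseteq J$ be the sources in $J$ probed on it. By Step 4, $|W|=|J|-\nu_0$.

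If $\alpha$ is unprobed, both sides sum to zero over $C$. Suppose that $\alpha$ is probed. Every $W'\ne W$ contains an unprobed source, so its term sums to zero. The two sides then contribute

$$|C|\,(2y-1)\,\psi_\alpha\prod_{i\in W}\psi_i\qquad\text{and}\qquad|C|\,\Big|\psi_\alpha\prod_{i\in W}\psi_i\Big|,$$

respectively. This proves (16). Equality holds exactly when

$$2y^s-1=\sigma_\alpha\prod_{i\in W}\sigma_i\quad\text{in all scenarios with }\theta_E=\varepsilon_0\text{ in which }\alpha\text{ is probed}.\tag{17}$$

Impose this equality, and call the resulting face $\mathcal F$.

**Step 6: The map.** Choose $a^\pm\in\Theta_\alpha$ with $\sigma_\alpha(a^\pm)=\pm1$, and fix one value of $\xi_T$. For a block $\beta$ and a coordinate $(\theta_J,\xi_{T-1})$, let $s^\pm$ be the corresponding scenarios with that value of $\xi_T$, with $\theta_E=\varepsilon_0$, and with $\theta_\alpha=a^\pm$. Define

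$$x_\beta(\theta_J,\xi_{T-1})=\frac{y^{s^+}-y^{s^-}}{\sqrt D},\qquad w_\beta=\frac1D\sum_{(\theta_J,\xi_{T-1})}b^{s^+}_{\alpha,T}.$$

The cells of $I_\beta$ correspond to the information sets at time $T-1$ within the block. The last batch is therefore constant on each cell.

If this batch omits $\alpha$, then $s^+$ and $s^-$ remain indistinguishable, and the cell contributes $(0,0)$. If it includes $\alpha$, let $H$ be its intersection with $J$. By (17), the cell contributes $(v,1)$, where $v$ is the vector associated with the cell and $H$. Steps 3 and 4 ensure that $v\in\mathcal V_\beta$. There are at most $S$ cells in total, so (B2) holds.

For (B3), suppose that the vector prescribed in a block is given by $I$, a cell, and $H$. Probe $I$ in period $T-1$ and $H\cup E$ in period $T$ throughout the block. Probe $\alpha$ only on the specified cell. If $(0,0)$ is prescribed, use any pair $(I,H)$ from the retained class and never probe $\alpha$.

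Choose the continuous decisions as in Steps 3–5, and set all unspecified ones to zero. The three steps concern disjoint sets of variables, so they are compatible. The result is a 0/1 policy in $\mathcal F$ with the prescribed image. ■

### A.8 Proof of Proposition 3

Every formulation has size at least one, and $\Psi(p)\le2S^2$. By adjusting the constant, we may therefore assume that $S$ is large.

A formulation with more than $S/(c_2\ln S)$ integer variables has at least that size by definition. For any other formulation, Properties 4 and 5(a) apply. Hence every formulation has size at least

$$S\,e^{-O((\ln\ln S)^3)}.\tag{18}$$

Now fix $j\in\{1,2\}$, put

$$u=\frac{U_{T-j}}{c_2(p+1)\ln S},$$

and let $J^*$ attain $\Gamma_j(u)$. By (3), the $j$-th term of (2) is at most $O(\ln S)\,U_{T+1-j}\Gamma_j(u)$.

If $|J^*|\le n_0+1$, then $\Gamma_j(u)\le2^{n_0+1}=O(\ln^2S)$, and (18) gives the required bound for this term.

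Otherwise $\prod_{i\in J^*}M_i\le u$. Property 5(b) then gives a block system with

$$B\ge c_2(p+1)\ln S,\qquad BN\ge n^{-O(1)}U_{T+1-j}\Gamma_j(u).$$

Property 4 applies to every formulation with at most $p$ integer variables. Thus, in either case, $\operatorname{size}_{\rm SDP}(p)$ is at least the $j$-th term of (2) multiplied by $e^{-O((\ln\ln S)^3)}$. Taking the larger of the two terms completes the proof. ■
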